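# A Short Proof that Shift Couplings Characterize Privacy for One-Threshold Programs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Differential privacy [8] asks that the output distribution of an algorithm change little when one person's data changes. This can be hard to check even for short programs: several published variants of the Sparse Vector Technique (SVT), which compares noisy queries with a noisy threshold, turned out not to be private [11].

One way to prove privacy is by a **shift coupling**, which pairs each noisy value in one run with a translate of it in another [3]. The main theorem of the manuscript [1] (Lemmas 4.48 and 4.49 there) concerns SVT-like programs with one stored threshold, Laplace noise and arbitrary real inputs. It says that such a program is private if and only if each of its looping branches has a coupling strategy satisfying six kinds of constraints.

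The hard direction is that privacy yields a strategy. In [1], a long, nested case analysis turns unsatisfiable constraints into one of four forbidden graph structures. The proof then invokes the theorem of Chadha, Sistla and Viswanathan [6] that each of these structures destroys privacy.

We give a self-contained proof that needs neither the case analysis nor that theorem. It consists of two lemmas.

1. **On a single path, the best coupling cost equals the privacy cost** (Lemma 4.7). An execution whose real outputs are all zero already satisfies the constraints on a shift. Privacy forces executions with nearly zero outputs to remain likely enough as the input moves far away, and rescaling them gives cheap shifts.
2. **A cheap shift on one long path determines a strategy for a whole branch** (Lemma 4.11). After rounding, the shift pays at boundedly many positions. Each loop therefore has three consecutive iterations on which it pays nothing, and these certify all the loop constraints.

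One point in the statement needs care. For general programs, we let a strategy distinguish different occurrences of a transition in a regular expression; otherwise the theorem is false (see the Appendix). For the automata of [6], with which [1] identifies its programs, we also obtain strategies that depend on the transition alone. We do not treat the two-variable extension that [1] sketches and leaves as future work.

## 2 Differential Privacy

Inputs are sequences of real query answers. Two inputs $\alpha,\beta\in\mathbb R^n$ are **adjacent** if $|\alpha_i-\beta_i|\le1$ for all $i$.

**Definition 2.1.** A randomized algorithm $A$ is $\varepsilon$-differentially private if $\mathbb P[A(\alpha)\in E]\le e^{\varepsilon}\,\mathbb P[A(\beta)\in E]$ for all adjacent $\alpha,\beta$ and all events $E$.

Applying this inequality $k$ times along a chain of adjacent inputs bounds the ratio between its two ends by $e^{k\varepsilon}$. This is known as **group privacy**.

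We write $\mathtt{Lap}(\mu,b)$ for the Laplace distribution, with density $\frac1{2b}e^{-|z-\mu|/b}$. If $Z$ has this distribution, then $\mathbb E\,e^{\theta|Z|/b}<\infty$ for every $\theta<1$.

## 3 Couplings and Liftings

We need one fact about couplings, a vector form of the shift rule of [3].

**Proposition 3.1 (Shift coupling).** *Let $\|\cdot\|$ be a norm, and let the random vector $Z$ have density proportional to $e^{-\varepsilon\|z-\mu\|}$. For all vectors $u,v,\gamma$ and measurable sets $S$,*
$$\mathbb P[u+Z\in S]\le e^{\varepsilon\|v-u-\gamma\|}\,\mathbb P[v+Z\in S+\gamma].$$

*Proof.* By the triangle inequality, the density of $u+Z$ at $y$ is at most $e^{\varepsilon\|v-u-\gamma\|}$ times the density of $v+Z$ at $y+\gamma$. Integrate over $y\in S$. □

In the language of approximate liftings, the laws of $(u+Z,\,u+Z+\gamma)$ and $(v+Z-\gamma,\,v+Z)$ witness a lifting of the relation $y\langle1\rangle+\gamma=y\langle2\rangle$ at cost $\varepsilon\|v-u-\gamma\|$.

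## 4 Characterizing Privacy using Couplings

We recall the model of [1], building up from transitions to paths, loops and programs.

### 4.1 Individual Transitions

Fix a finite output alphabet $\Gamma$ and a finite set $Q$ of states, divided into input and non-input states. Each state $q$ has noise parameters $d_q,d'_q$, which must be positive for the noise to be defined, and real means $\mu_q,\mu'_q$. The means are zero in the programs of [1]; allowing them covers the automata of [6] too.

**Definition 4.1 (Transitions).** A **transition** $(q,q',c,\sigma,\tau)$ consists of a source $q$, a target $q'$, and

- a guard $c\in\{\mathtt{true},\ \mathtt{insample}<\mathtt x,\ \mathtt{insample}\ge\mathtt x\}$,
- an output $\sigma\in\Gamma\cup\{\mathtt{insample},\mathtt{insample}'\}$,
- a Boolean $\tau$.

It is a **comparison** if $c\neq\mathtt{true}$, an **assignment** if $\tau=\mathtt{true}$, and an **input transition** if $q$ is an input state.

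At state $q$ the program reads a real number, taken to be $0$ at a non-input state. It adds independent noises $\mathtt{Lap}(\mu_q,\frac1{d_q\varepsilon})$ and $\mathtt{Lap}(\mu'_q,\frac1{d'_q\varepsilon})$ to this number to obtain $\mathtt{insample}$ and $\mathtt{insample}'$. If the guard of a transition from $q$ holds, the program takes that transition and outputs $\sigma$. An assignment then stores $\mathtt{insample}$ in the threshold $\mathtt x$.

**Definition 4.2 (Valid alphabets).** A finite set $\Sigma_T$ of transitions is **valid** if it satisfies:

- **Initialization:** It has a distinguished assignment $t_{init}$ with guard $\mathtt{true}$.
- **Determinism:** Transitions with the same source have different guards, and a transition with guard $\mathtt{true}$ is the only one leaving its source.
- **Output distinction:** Two transitions with the same source have different outputs, at least one of them in $\Gamma$.
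- **Non-input condition:** Every comparison is an input transition.

We fix a valid alphabet throughout.

### 4.2 Multiple Transitions

A **complete path** is a word $\rho=t_0\cdots t_{n-1}$ over $\Sigma_T$ in which $t_0=t_{init}$ and each transition starts where the previous one ends. We write $c_i,\sigma_i,d_i,d'_i$ for the guard, output and noise parameters at position $i$. For $i>0$, let $at(i)$ be the position of the last assignment strictly before $i$.

An input $\alpha\in\mathbb R^n$ is **valid** if it vanishes at all non-input transitions. A **difference** is a valid input $\Delta\in[-1,1]^n$.

#### 4.2.1 Privacy

Collect the samples along $\rho$ in one vector $y\in\mathbb R^{2n}$, where $y_i$ and $y_i'$ are the values of $\mathtt{insample}$ and $\mathtt{insample}'$ at position $i$. Put
$$\|y\|=\sum_{i=0}^{n-1}\bigl(d_i|y_i|+d'_i|y'_i|\bigr).$$
On input $\alpha$, the sample vector is $\bar\alpha+Z$. Here $\bar\alpha$ has both of its coordinates at position $i$ equal to $\alpha_i$, and $Z$ has density proportional to $e^{-\varepsilon\|z-\mu\|}$, with $\mu$ the vector of means.

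The coordinate $y_i$ is **released** if $\sigma_i=\mathtt{insample}$, and $y'_i$ is released if $\sigma_i=\mathtt{insample}'$. Let $o$ be a measurable set of values for the tuple of released coordinates. Let $S(o)$ be the set of $y$ whose released tuple lies in $o$ and which pass every comparison, meaning $y_i<y_{at(i)}$ or $y_i\ge y_{at(i)}$ as $c_i$ requires. The probability of following $\rho$ with real outputs in $o$ is then
$$\mathbb P[\rho,\alpha,o]=\mathbb P[\bar\alpha+Z\in S(o)].$$

**Definition 4.3.** A complete path $\rho$ is **$d\varepsilon$-private at $\varepsilon$** if $\mathbb P[\rho,\alpha,o]\le e^{d\varepsilon}\,\mathbb P[\rho,\beta,o]$ for all valid adjacent $\alpha,\beta$ and all $o$. A set of complete paths is **$d\varepsilon$-differentially private** if each of its paths is $d\varepsilon$-private at every $\varepsilon>0$.

As in [1], privacy is defined path by path because the output determines the path. One may also restrict $o$ to products of intervals, as [6] does. Our proofs apply unchanged.

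#### 4.2.2 Couplings

**Definition 4.4 (Valid shifts).** A vector $\gamma\in\mathbb R^{2n}$ is a **valid shift** for $\rho$ if, for all $i$:

1. $\gamma_i\le\gamma_{at(i)}$ when $c_i$ is $\mathtt{insample}<\mathtt x$;
2. $\gamma_i\ge\gamma_{at(i)}$ when $c_i$ is $\mathtt{insample}\ge\mathtt x$;
3. $\gamma_i=0$ when $\sigma_i=\mathtt{insample}$;
4. $\gamma'_i=0$ when $\sigma_i=\mathtt{insample}'$.

Nondecreasing functions preserve weak inequalities, which gives the following.

**Observation 4.5.** *Suppose that $y$ satisfies constraints 1 and 2, and that $h:\mathbb R\to\mathbb R$ is nondecreasing and vanishes at each released coordinate of $y$. Then the vector $h(y)$, obtained by applying $h$ to every coordinate, is a valid shift.*

**Definition 4.6.** The **coupling cost** of $\rho$ is
$$cost(\rho)=\sup_{\text{differences }\Delta}\ \min_{\text{valid }\gamma}\ \|\bar\Delta-\gamma\|.$$

The minimum exists because the valid shifts form a closed set containing $0$. Clipping a valid shift to $[-1,1]$ keeps it valid and does not increase its distance from $\bar\Delta$. This cost therefore agrees with that of [1, Definition 4.30], where a shift with entries in $[-1,1]$ is chosen for each pair of inputs.

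#### 4.2.3 Optimizing Privacy

We can now prove the first of our two lemmas.

**Lemma 4.7.** *Fix $\varepsilon>0$ and $d\ge0$. A complete path $\rho$ is $d\varepsilon$-private at $\varepsilon$ if and only if $cost(\rho)\le d$.*

*Proof.* ($\Longleftarrow$) Given valid adjacent $\alpha,\beta$, choose a valid $\gamma$ with $\|\bar\beta-\bar\alpha-\gamma\|\le d$. Adding $\gamma$ preserves every passed comparison and changes no released coordinate, so $S(o)+\gamma\subseteq S(o)$. Apply Proposition 3.1.

($\Longrightarrow$) Fix a difference $\Delta$ and let $m=\min_{\text{valid }\gamma}\|\bar\Delta-\gamma\|$. We must show that $m\le d$. Let $o$ require every released coordinate to lie in $(-1,1)$, and put
$$p_k=\mathbb P[\rho,k\Delta,o],\qquad k=0,1,2,\dots$$

First we bound $p_k$ from below. Choose the coordinates of a point $y$ one at a time in $(-1,1)$, placing $y_i$ strictly on the required side of $y_{at(i)}$ at each comparison. This point is interior to $S(o)$, and $Z$ has positive density, so $p_0>0$. The inputs $0,\Delta,2\Delta,\dots$ are valid and consecutive ones are adjacent, so group privacy gives
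$$p_k\ge e^{-kd\varepsilon}p_0 .$$

Next we bound $p_k$ from above, for $k\geq1$. The function $h(s)=\operatorname{sign}(s)\max(|s|-1,0)$ is nondecreasing, vanishes on $[-1,1]$, and moves each number by at most $1$. If $y=k\bar\Delta+Z$ lies in $S(o)$, then $h(y)/k$ is a valid shift by Observation 4.5. Writing $W=\sum_i(d_i+d_i')$, we get
$$km\le\|k\bar\Delta-h(y)\|\le\|Z\|+\|y-h(y)\|\le\|Z\|+W .$$
For $0<\theta<1$, Markov's inequality now gives
$$e^{-kd\varepsilon}p_0\ \le\ p_k\ \le\ \mathbb P\bigl[\|Z\|+W\ge km\bigr]\ \le\ e^{-k\theta m\varepsilon}\;\mathbb E\,e^{\theta\varepsilon(\|Z\|+W)} .$$
The expectation does not depend on $k$. It is finite because the coordinates of $Z$ are independent Laplace variables and $\theta<1$. Letting $k\to\infty$ gives $\theta m\le d$, and letting $\theta\to1$ gives $m\le d$. □

The rest of the argument involves no probability.

### 4.3 Loops

**Definition 4.8.** A **looping branch** $L$ is a set of complete paths described by a union-free regular expression $R_L$, that is, one built from transitions by concatenation and star. Stars may be nested.

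**Definition 4.9 (Privacy constraint system).** A **coupling strategy** for $L$ assigns a function $[-1,1]\to[-1,1]^2$ to each occurrence of a transition in $R_L$. Given a path matched against $R_L$ and a difference $\Delta$, it induces a shift: $(\gamma_i,\gamma_i')$ is the value at $\Delta_i$ of the function for the occurrence matched to position $i$.

The strategy **satisfies the privacy constraint system** if every induced shift satisfies constraints 1–4 and also:

5. $\gamma_i=\Delta_i$ when position $i$ is matched under a star;
6. $\gamma'_i=\Delta_i$ when position $i$ is matched under a star.

Lemma 4.7 supplies a separate shift for each path and each difference, whereas a strategy is one rule for all of them. To extract such a rule, we only need to know the order in which the loops occur.

**Definition 4.10 (Frames).** A **frame** is a sequence $f_1,\dots,f_r$ in which each $f_j$ is designated either a **step**, which is a single transition, or a **loop**, which is a possibly empty closed walk of transitions.

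A complete path **fits** the frame when it is written as $u_1\cdots u_r$, where $u_j=f_j$ for each step, and $u_j$ is a word in the transitions of $f_j$ for each loop.

The frame is **pumpable** in a set $P$ of complete paths if, for every $N$, some path of $P$ fits it with $u_j$ beginning with $f_j^N$ for every loop $f_j$.

**Lemma 4.11.** *Suppose that a frame is pumpable in $P$, and that $cost(\rho)\le d<\infty$ for all $\rho\in P$. Then each step can be given a pair in $\{-1,0,1\}^2$ so that the following holds. For every complete path fitting the frame and every difference $\Delta$, the shift that equals these pairs at the steps and $(\Delta_i,\Delta_i)$ at every loop position $i$ is valid.*

*Proof.* Let $w>0$ be the smallest noise parameter, and fix an integer $N>2d/w$. Take a path $\pi\in P$ fitting the frame in which the part belonging to each loop $v$ begins with $N$ **blocks** $vvv$. Define a test input $\Delta^*$ to be zero outside the blocks, and inside each block to be:

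- on the first copy of $v$: $0$;
- on the second copy: $+1$ at guards $<$, $-1$ at guards $\ge$, and $0$ at guards $\mathtt{true}$;
- on the third copy: $1$ at input transitions and $0$ elsewhere.

This is a difference, because comparisons are input transitions.

Choose a valid shift for $\pi$ within distance $d$ of $\bar\Delta^*$. Round each coordinate to the nearest element of $\{-1,0,1\}$, breaking ties toward $0$. The result $g$ is valid by Observation 4.5. A coordinate where $g$ differs from $\bar\Delta^*$ contributed at least $w/2$ to the distance before rounding, so there are fewer than $N$ such coordinates. Hence every loop has a **clean** block, on which $g=\bar\Delta^*$.

Give each step its pair of values under $g$. The clean block of a loop $v$ yields three facts.

**(a) No input transition of $v$ outputs a sample.** Otherwise the released coordinate of $g$ in the third copy would be $1$, contrary to constraint 3 or 4.

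**(b) If $v$ contains an assignment, then it contains no comparison.** Otherwise, let $i$ be the first comparison in the second copy. Then $at(i)$ lies in the first copy, or is a position of the second copy with guard $\mathtt{true}$. Either way, $g_{at(i)}=0$. Constraint 1 or 2 then reads $1\le0$ or $-1\ge0$.

By determinism, a path cannot leave a closed walk whose guards are all $\mathtt{true}$. So (b) shows that, in any fitting path, no comparison comes after an assignment at a loop position. Every comparison in $u_j$ therefore reads the threshold stored by the last *step* before $f_j$ that is an assignment. Call this the **threshold step** of $f_j$. It is the same for all fitting paths, including $\pi$.

**(c) If $v$ contains a guard $<$, its threshold step has shift $1$. If $v$ contains a guard $\ge$, its threshold step has shift $-1$.** This is constraint 1 or 2 for $g$, applied in the second copy.

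Now take any fitting path and any difference $\Delta$. At a step, the constraints involve only that step and its threshold step, so they hold because they hold for $g$ on $\pi$. At a loop position $i$, constraints 1 and 2 follow from (c) and $-1\le\Delta_i\le1$. Constraints 3 and 4 follow from (a), since $\Delta_i=0$ at non-input transitions. □

### 4.4 Programs

**Definition 4.12.** A **program** is a finite union of looping branches over a valid alphabet.

**Theorem 4.13.** *A program $P$ is $d\varepsilon$-differentially private for some finite $d>0$ if and only if every looping branch $L\subseteq P$ has a coupling strategy that satisfies the privacy constraint system (Definition 4.9).*

*Proof.* ($\Longleftarrow$) Consider a shift induced on a path of $L$. It is valid, and by constraints 5 and 6, positions matched under a star contribute nothing to $\|\bar\Delta-\gamma\|$. Each unstarred occurrence is used exactly once and contributes at most $2(d_q+d'_q)$, where $q$ is its source. Thus $cost(\rho)$ is bounded on each of the finitely many branches that make up $P$. Apply Lemma 4.7.

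($\Longrightarrow$) By Lemma 4.7, $cost(\rho)\le d$ for every $\rho\in P$. Write $R_L$ as a concatenation of transitions and starred expressions. Form a frame by making each of these transitions a step, and replacing each factor $E^*$ by the loop $v$ obtained by erasing all stars from $E$.

Since $E$ is union-free, $v$ matches $E$ and contains every transition of $E$. Substituting $v^N$ for each factor $E^*$ therefore gives a path of $L$. This shows that each $v$ is closed (take $N=2$) and that the frame is pumpable in $P$.

Every path matched against $R_L$ fits the frame, and its loop positions are exactly those matched under a star. Assign the constants of Lemma 4.11 to the unstarred occurrences, and the function $s\mapsto(s,s)$ to the starred ones. Constraints 1–4 hold by that lemma, and constraints 5 and 6 hold by construction. □

### 4.5 DiPA

A **DiPA** [6] is an automaton whose transitions form a valid alphabet. We identify it with the set of *all* complete paths over that alphabet. This set is regular, so it is a program: distributivity and the identity $(E\cup F)^*=(E^*F^*)^*$ move all unions to the outside.

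For a DiPA, a different choice of frame removes the need to distinguish occurrences.

**Proposition 4.14.** *If $P$ is a DiPA, the strategies in Theorem 4.13 can be chosen to give the same function to all occurrences of a transition, and to satisfy constraints 5 and 6 at every transition lying on a cycle of the automaton.*

*Proof.* Let $P$ be private, so that its path costs are bounded, and let $L\subseteq P$ be a looping branch. Call a transition a *bridge* if it lies on no cycle. Starred transitions lie on cycles, so all paths of $L$ use the same bridges $b_1,\dots,b_s$, in the same order and once each.

Let $q_0$ be the source of $t_{init}$, and let $q_j$ be the target of $b_j$. Let $v_j$ be a closed walk from $q_j$ that uses every transition inside the strongly connected component of $q_j$. Every path of $L$ fits the frame $v_0,b_1,v_1,\dots,b_s,v_s$, whose steps are the bridges. This frame is pumpable in $P$, because inserting each $v_j^N$ on arrival at $q_j$ gives another complete path.

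Lemma 4.11 now gives a constant pair to each bridge and the shift $(\Delta_i,\Delta_i)$ to every other transition. □

### 4.6 Minimizing a Privacy Budget

Lemma 4.7 loses nothing in the constant, so it also determines the optimal budget.

**Corollary 4.15.** *Let $P$ be a program and $d>0$. The following are equivalent:*

1. *For some single $\varepsilon>0$, every path of $P$ is $d\varepsilon$-private at $\varepsilon$.*
2. *$\sup_{\rho\in P}cost(\rho)\le d$.*
3. *$P$ is $d\varepsilon$-differentially private.*

*Proof.* Apply Lemma 4.7 to each path, noting that $cost(\rho)$ does not depend on $\varepsilon$. □

This proves Conjecture 4.67 of [1] when the optimal coupling cost is taken path by path, as in Definitions 4.30 and 4.37 there. We do not claim that the more restricted strategies of our Definition 4.9 attain this optimum.

## 5 Conclusion

For one-threshold programs, the completeness of shift couplings comes down to a tail bound on one path and a pigeonhole argument on one test input. The tail bound also identifies the exact privacy cost, and shows that a guarantee at one value of $\varepsilon$ extends to all values.

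The argument uses arbitrarily large inputs $k\Delta$, so it does not determine the optimal cost when queries have bounded range. Fact (b) in Lemma 4.11 uses the restriction to one threshold: with two, a loop can assign to one while comparing against the other.

## 6 Related Work

The program model, the constraint system and the characterization reproved here come from [1]. DiPA and their characterization by forbidden structures are due to Chadha, Sistla and Viswanathan [6]. Their work also gives a linear-time decision procedure, which we do not rederive. Automata with several variables are treated in [7], and Farzan, Li, Nikolov and Nittoor [9] study coupling-based decision procedures for privacy. We could not consult the full texts of [7] and [9], and claim no priority over them for Corollary 4.15.

Approximate liftings originate in [4, 5]. The soundness half of Lemma 4.7 is the standard shift argument of [3], which is automated in [2] and appears as randomness alignment in [12]. Shifting the threshold by one so that loop iterations cost nothing is the familiar proof for SVT [3, 11].

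The ingredients of the converse also have precedents. Group privacy underlies packing lower bounds such as those of Hardt and Talwar [10], our tail estimate is a Chernoff bound, and repeating a loop on adversarial inputs is the idea behind the counterexamples in [6, 11]. The contribution here is to use these tools to construct the coupling directly from the privacy guarantee.

## References

[1] Untitled, unsigned manuscript on proving differential privacy of SVT-like programs using couplings (the source paper).

[2] Aws Albarghouthi and Justin Hsu. Synthesizing coupling proofs of differential privacy. *Proc. ACM Program. Lang.*, 2(POPL), Article 58, 2018.

[3] Gilles Barthe, Marco Gaboardi, Benjamin Grégoire, Justin Hsu, and Pierre-Yves Strub. Proving differential privacy via probabilistic couplings. In *LICS*, 2016. arXiv:1601.05047.

[4] Gilles Barthe, Boris Köpf, Federico Olmedo, and Santiago Zanella-Béguelin. Probabilistic relational reasoning for differential privacy. In *POPL*, 2012.

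[5] Gilles Barthe and Federico Olmedo. Beyond differential privacy: Composition theorems and relational logic for f-divergences between probabilistic programs. In *ICALP*, 2013.

[6] Rohit Chadha, A. Prasad Sistla, and Mahesh Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. In *LICS*, 2021. arXiv:2104.14519.

[7] Rohit Chadha, A. Prasad Sistla, Mahesh Viswanathan, and Bishnu Bhusal. Deciding differential privacy of online algorithms with multiple variables. In *CCS*, 2023.

[8] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] Azadeh Farzan, Sky Li, Aleksandar Nikolov, and Vishnu Nittoor. Efficient decision procedures for differential privacy via probabilistic couplings. *Theory and Practice of Differential Privacy (TPDP)*, 2024.

[10] Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, 2010.

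[11] Min Lyu, Dong Su, and Ninghui Li. Understanding the sparse vector technique for differential privacy. *Proc. VLDB Endow.*, 10(6):637–648, 2017.

[12] Danfeng Zhang and Daniel Kifer. LightDP: Towards automating differential privacy proofs. In *POPL*, 2017.

## 7 Appendix

### 7.1 Why occurrences matter

Read literally, [1, Definition 4.40] gives one function to each transition, however often it occurs in $R_L$. Proposition 4.14 proves the theorem under that reading for every DiPA. The following example, which is not used in any proof above, shows that it fails for general programs.

Let $q_0$ be a non-input state and let $q_1,q_2$ be input states. Take $t_{init}=(q_0,q_1,\mathtt{true},\bot,\mathtt{true})$ and
$$\begin{aligned}
A&=(q_1,q_1,\mathtt{insample}<\mathtt x,\bot,\mathtt{false}), & B&=(q_1,q_2,\mathtt{insample}\ge\mathtt x,\top,\mathtt{false}),\\
C&=(q_2,q_2,\mathtt{insample}\ge\mathtt x,\top,\mathtt{false}), & D&=(q_2,q_0,\mathtt{insample}<\mathtt x,\bot,\mathtt{false}).
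\end{aligned}$$
Consider the program $t_{init}\,A^*\,B\,D\;t_{init}\,B\,C^*$. Give the pair $(1,0)$ to the first three unstarred occurrences, $(-1,0)$ to the last two, and $(\Delta_i,\Delta_i)$ to $A$ and $C$. This satisfies the privacy constraint system, so the program is private.

Now suppose that both occurrences of $t_{init}$ received the same function. Their input difference is always $0$, so they would have a common shift $\gamma$. Constraints 1 and 5 at $A$ would force $\gamma\ge1$, while constraints 2 and 5 at $C$ would force $\gamma\le-1$, which is impossible.
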